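\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\norm}[1]{\lVert #1\rVert}

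\title{Complete Descriptors of Bounded Body Order for Atomistic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A descriptor of a molecule is complete if it determines the molecule up to rigid motion and relabeling. \citet{khorana} obtain a complete descriptor $\Phi^\star$ from an existence theorem, with no bound on its length, its cost, or its body order, the number of atoms that one term couples. Explicit complete descriptors are known, but their body order grows with the number $N$ of atoms, and \citet{pc22} asked whether a fixed order can suffice. We prove that it can. Every finite labeled configuration in $\R^3$ is determined, up to $\SE(3)\times S_N$, by the histogram of congruence classes of its $\kappa$-atom clusters, where $\kappa=10^{17}$ does not depend on $N$. No genericity is assumed. This extends the planar reconstruction theorem of \citet{prs} to three dimensions, and shows that atom-centered density correlations of one fixed order are complete. From it we build a complete polynomial descriptor $\Phi^\flat$, given by a closed formula in squared distances, signed volumes and atom types. It has bounded body order, length $6N-11$ and degree $O(N^2)$, each optimal up to a constant factor, and it is evaluated in $O(N^5\log N)$ operations. The proof selects a cluster of maximal arithmetic height and shows that the rotations carrying it into the configuration lie on boundedly many circles. The constant $\kappa$ is far too large for practical use.
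\end{abstract}

\section{Introduction}

Most descriptors of atomistic systems are sums over small clusters of atoms. Such a sum records how often each cluster shape occurs and forgets how the clusters overlap. We ask whether this loses information once the cluster size is a large enough constant. Throughout, a \emph{labeled configuration} is a pair $(r,Z)$ of positions $r\in(\R^3)^N$ and types $Z\in\R^N$. A descriptor is \emph{complete}, or \emph{unique}, if it takes equal values on two configurations exactly when they lie in one orbit of $\SE(3)\times S_N$. It has \emph{body order} at most $k$ if each coordinate is a sum of terms that depend on at most $k$ atoms.

The uniqueness theorem of \citet{khorana} states that a descriptor $\Phi^\star$, formed from the distance matrix, the signed volumes and the types, is complete. Its coordinates are an unspecified separating set of $S_N$-invariant polynomials. Those authors turn to this global construction because of the known failures of descriptors of bounded body order. We show that the failures stop at a finite order, and we replace $\Phi^\star$ by a formula.

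\paragraph{What the representation is.} The data model is the \emph{$k$-deck} of a configuration, the histogram of congruence classes of its ordered $k$-tuples of atoms. For $k=\kappa=10^{17}$ it determines the configuration (Theorem~\ref{thm:deck}). The feature map $\Phi^\flat$ compresses this information into $O(N)$ polynomial coordinates (Theorem~\ref{thm:phi}). Table~\ref{tab:main} compares it with $\Phi^\star$.

\begin{table}[h]
\centering
\small
\caption{Complete descriptors of $N\ge3$ atoms with integer types. The entries for $\Phi^\flat$ are proved in Theorem~\ref{thm:phi}; the lower bounds are explained in Remark~\ref{rem:optimal}.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
property & $\Phi^\star$ & $\Phi^\flat$ & lower bound\\
\midrule
uniqueness & all configurations & all configurations & \\
body order & up to $N$ & at most $\kappa+3$, for every $N$ & \\
length & not specified & $6N-11$ & $3N-6$\\
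polynomial degree & not specified & $O(N^2)$ & $N^2/4-1$\\
evaluation & non-constructive & $O(N^5\log N)$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Complete descriptors.} Complete invariants computable in polynomial time have been built from local frames and from Weisfeiler--Leman tests \citep{wk,dellerose,hordan24,nigam}; see also the message-passing architecture of \citet{dym26}. Linear length is known \citep{dg,hordan24,maennel}. \citet{hordan26} proved that the polynomial degree needed for completeness is $\Theta(N^2)$. Their completeness theorem for one layer of the MACE architecture uses correlation order $N-1$, and they lower this order by letting the depth grow with $N$. None of these constructions has bounded body order, since each applies sorting, or products of unbounded length, to features that already involve all atoms.

\paragraph{Density correlations.} The SOAP power spectrum, the bispectrum and the atomic cluster expansion \citep{drautz} are discretizations of the $\nu$-point correlations of the density around an atom. \citet{pozd20} showed that the orders $\nu\le3$ are incomplete, and \citet{pc22} posed the question whether some fixed order is complete. \citet{dc} recently extended the counterexamples to all $\nu\le7$. They also showed that every order fails if the angular resolution is held fixed.

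\paragraph{Combinatorial reconstruction.} In combinatorics the same question is studied as reconstruction from the $k$-deck. The counting method of \citet{alon} gives values of $k$ that are logarithmic in $N$. Constant values are known for cyclic groups, where $k=6$ suffices \citep{gm,pebody}, and for the plane, where $k=18$ suffices \citep{prs}. These results rest on the commutativity of planar rotations. We know of no earlier constant bound for $\R^3$ or for the sphere.

\subsection{Motivation and representation criteria}

We use the criteria of \citet{langer}.

\textbf{Uniqueness}~~Two configurations with the same $k$-deck agree under every invariant feature of body order $k$, and so under every model built on such features. Uniqueness at bounded body order is therefore a question about decks.

\textbf{Differentiability}~~Forces are derivatives of the energy, so a descriptor should be smooth. Constructions that sort are only piecewise smooth. The map $\Phi^\flat$ is polynomial.

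\textbf{Efficiency}~~Averaging a polynomial over $S_N$ takes $N!$ terms in general. Each coordinate of $\Phi^\flat$ is computed in one pass over the quadruples of atoms.

\textbf{Generality}~~The results hold for all finite configurations and any number of species. Symmetric, planar and collinear configurations are included, and atoms may coincide.

\subsection{Contributions}

\begin{itemize}
\item We prove that every finite subset of the sphere with at least four points contains an \emph{anchor}: a subset of bounded size such that the rotations carrying it into the set lie on boundedly many circles in $\SO(3)$ (Theorem~\ref{thm:anchor}). This is the main new step.
\item We deduce that the $\kappa$-deck is complete for each of $\SO(3)$, $\Orth(3)$, $\SE(3)$ and $E(3)$ (Theorem~\ref{thm:deck}). Hence density correlations of order $\kappa$ determine every atomic environment (Corollary~\ref{cor:ace}).
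\item We construct $\Phi^\flat$ and prove the bounds of Table~\ref{tab:main} (Theorem~\ref{thm:phi}). Its parity-odd part detects every chiral configuration (Corollary~\ref{cor:chiral}).
\end{itemize}

\section{Core methods and representation}

The two uniqueness theorems are proved in this section. They use Lemma~\ref{lem:circle} and Theorem~\ref{thm:anchor}, which are proved in Appendix~\ref{app}.

\subsection{The data model: decks}

Put $\Omega=\R^3\times\R$, with $E(3)$ acting on the first factor. A configuration with $N\ge1$ atoms $x_i=(r_i,Z_i)$ is described, up to relabeling, by its multiplicity function $f(y)=\#\{i:x_i=y\}$ on $\Omega$. We write $f^g(y)=f(gy)$, so that $f^{gh}=(f^g)^h$.

\begin{definition}[Deck]
Let $G$ be a subgroup of $E(3)$. For a $G$-orbit $O\subset\Omega^k$ put
\[
P_O(f)=\sum_{(y_1,\dots,y_k)\in O}f(y_1)\cdots f(y_k)=\#\{(i_1,\dots,i_k):(x_{i_1},\dots,x_{i_k})\in O\}.
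\]
The \emph{$k$-deck} of $f$ under $G$ is the function $O\mapsto P_O(f)$.
\end{definition}

Indices may repeat. The $k$-deck has total mass $N^k$, so it determines $N$. By forgetting entries it then determines all lower decks.

A \emph{circle subgroup} of $\SO(3)$ is the group of all rotations about one axis. The next lemma is a labeled form of the known result for cyclic groups and the circle \citep{gm,prs,pebody}. We include a proof for completeness.

\begin{lemma}[Reconstruction about an axis]\label{lem:circle}
If $f$ and $f'$ have the same $6$-deck under a circle subgroup $H$, then $f'=f^h$ for some $h\in H$.
\end{lemma}

\subsection{Anchors}

A \emph{circle} in $\SO(3)$ is a coset $gH$ of a circle subgroup. Left and right translates of circles are circles, and two distinct rotations lie on exactly one circle.

\begin{theorem}[Anchors of bounded size]\label{thm:anchor}
Let $X_1,X_2\subset S^2$ be finite sets, at least one of which has four or more points. There is a set $T$, contained in $X_1$ or in $X_2$, with $4\le|T|\le8\cdot10^{16}$, such that each of the sets
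\[
F_i=\{g\in\SO(3):gT\subset X_i\},\qquad i=1,2,
\]
is covered by at most $6000$ circles.
\end{theorem}

The size of $F_i$ cannot be bounded, as a regular polygon shows. To prove the theorem we view $S^2$ as the complex projective line, specialize the coordinates to a number field, and choose $T$ to maximize a height that is invariant under M\"obius maps. If eight rotations in general position carried $T$ into $X_i$, then resampling from the eight copies would produce a tuple of greater height.

\subsection{Uniqueness at bounded order}

\begin{theorem}[The $\kappa$-deck is complete]\label{thm:deck}
Let $\kappa=10^{17}$, and let $G$ be one of $\SO(3)$, $\Orth(3)$, $\SE(3)$, $E(3)$. Two finite labeled configurations have the same $\kappa$-deck under $G$ if and only if they differ by an element of $G$ and a relabeling.
\end{theorem}

\begin{proof}
Equivalent configurations have equal decks. For the converse, Steps 1--3 treat $G=\SO(3)$ and $G=\Orth(3)$, assuming only that $f$ and $f'$ have the same $(\kappa-4)$-deck. Let $X$ be the set of unit vectors $\pm r_i/\norm{r_i}$, taken over the atoms of $f$ with $r_i\ne0$. Define $X'$ from $f'$ in the same way.

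\emph{Step 1 (configurations on a line).} Suppose $|X|,|X'|\le2$. After a rotation, both configurations lie on one line through the origin. Let $\iota$ be a half-turn that reverses this line. Two tuples on the line are $G$-equivalent exactly when they are equal or differ by $\iota$. The $2$-deck therefore determines $f+f^\iota$ and $f\otimes f+f^\iota\otimes f^\iota$, and hence $(f-f^\iota)^{\otimes2}$. This determines $f-f^\iota$ up to sign, so $f'\in\{f,f^\iota\}$.

\emph{Step 2 (anchoring the deck).} Otherwise one of $X,X'$ has at least four points, and Theorem~\ref{thm:anchor} gives a set $T$. Exchanging $f$ and $f'$ if necessary, assume $T\subset X$. For each point of $T$ choose an atom of $f$ whose position is a nonzero multiple of that point. Call these atoms $t_1,\dots,t_{|T|}$, and put
\[
w(g)=\prod_if(gt_i),\qquad w'(g)=\prod_if'(gt_i)\qquad(g\in G).
\]
The positions of the $t_i$ span at least a plane, so $w$ and $w'$ have finite support. Both are nonnegative, and $w(1)>0$.

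Let $y_1,\dots,y_k\in\Omega$ with $k\le144000$. The tuple $(t_1,\dots,t_{|T|},y_1,\dots,y_k)$ has length at most $\kappa-4$ and a finite stabilizer, say of order $s$. If $O$ is its orbit, then
\[
\sum_{g\in G}w(g)f^g(y_1)\cdots f^g(y_k)=s\,P_O(f),
\]
and likewise for $f'$. By linearity,
\begin{equation}\label{eq:anchored}
\sum_{g\in G}w(g)\,Q(f^g)=\sum_{g\in G}w'(g)\,Q\big((f')^g\big)
\end{equation}
whenever $Q(\varphi)$ is a polynomial of degree at most $144000$ in the values of $\varphi$. We may allow $Q$ to have infinitely many monomials, since only finitely many of them are nonzero on the functions that contribute to \eqref{eq:anchored}.

\emph{Step 3 (a separating polynomial).} If $w'(g)\ne0$ then $gT\subset X'$, and also $-gT\subset X'$. One of $\pm g$ is a rotation. So the support of $w'$ is covered by at most $12000$ cosets $g_aH_a$, with $g_a\in G$ and $H_a$ a circle subgroup.

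Suppose that $f\ne(f')^g$ for all $g\in G$. By Lemma~\ref{lem:circle}, for each $a$ there is an $H_a$-orbit $O_a\subset\Omega^6$ such that $P_{O_a}(f)$ differs from $c_a=P_{O_a}((f')^{g_a})$. Put
\[
Q(\varphi)=\prod_a\big(P_{O_a}(\varphi)-c_a\big)^2 .
\]
This polynomial is nonnegative, has degree at most $12\cdot12000$, and is positive at $f$. So the left side of \eqref{eq:anchored} is positive. Since $P_{O_a}$ is $H_a$-invariant, $Q((f')^g)=0$ for every $g\in g_aH_a$. So the right side is zero, a contradiction.

\emph{Step 4 (translations).} Let $G$ be $\SE(3)$ or $E(3)$, and put $G_0=G\cap\Orth(3)$. A finite subset of $\R^3$ has a unique smallest enclosing ball. By Helly's theorem its radius $\varrho$ is the largest enclosing radius of a quadruple of its points. By uniqueness, every quadruple of enclosing radius $\varrho$ has that same ball. The $4$-deck determines $\varrho$ and the number $b\ge1$ of index quadruples that attain it.

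Consider the $\kappa$-tuples whose first four entries have enclosing radius $\varrho$. Translate the center of the ball of those four entries to the origin, and then delete them. This sends $G$-orbits to $G_0$-orbits, and it turns the $\kappa$-deck into $b$ times the $(\kappa-4)$-deck of the centered configuration under $G_0$. Steps 1--3 now apply to the two centered configurations.
\end{proof}

\begin{corollary}[A fixed correlation order suffices]\label{cor:ace}
Let $G$ be $\SO(3)$ or $\Orth(3)$, and let $f_c$ be a cutoff function that is positive on $[0,r_c)$. For an environment of finitely many atoms with relative positions $\norm{r_j}<r_c$, put $\rho=\sum_jf_c(\norm{r_j})\,\delta_{(r_j,Z_j)}$. The correlation $\int_G(g\rho)^{\otimes\kappa}\,dg$ determines the environment up to $G$ and relabeling, whatever the number of atoms.
\end{corollary}

\begin{proof}
The correlation vanishes only for the empty environment. The mass that it gives to an orbit $O$ of tuples inside the cutoff is $P_O(f)$ times a positive number that depends only on $O$. So it determines the $\kappa$-deck.
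\end{proof}

\subsection{The geometric feature map $\Phi^\flat$}

The map below uses the same ingredients as $\Phi^\star$. Describing atoms relative to a reference tuple is an established device \citep{wk,hordan24,nigam}. Theorem~\ref{thm:deck} is what allows the product in \eqref{eq:q} to have a fixed number of factors.

\begin{definition}[The descriptor $\Phi^\flat$]
For indices $i,j,l,m$, let $y_{ijlm}\in\R^{12}$ list the constant $1$, the six squared distances among $r_i,r_j,r_l,r_m$, the signed volume $\det[r_j-r_i,\ r_l-r_i,\ r_m-r_i]$, and the four types. For $w=(w_1,\dots,w_\kappa)\in(\R^{12})^\kappa$ put
\begin{equation}\label{eq:q}
q_w(r,Z)=\sum_{i,j,l=1}^N\ \prod_{t=1}^{\kappa}\ \sum_{m=1}^N\langle w_t,y_{ijlm}\rangle^{7N^2}.
\end{equation}
Given parameters $W=(w^1,\dots,w^M)$, define $\Phi^\flat=(q_{w^1},\dots,q_{w^M})$.
\end{definition}

\begin{theorem}[Constructive uniqueness up to $\SE(3)\times S_N$]\label{thm:phi}
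Let $N\ge3$. Each $q_w$ is an $\SE(3)\times S_N$-invariant polynomial of body order at most $\kappa+3$ and degree at most $21\kappa N^2$. It can be evaluated in $O(N^4\log N)$ arithmetic operations. Moreover:
\begin{enumerate}
\item[(i)] If $W$ lists all points of $\{0,1,\dots,7N^2\}^{12\kappa}$, then $\Phi^\flat$ is complete.
\item[(ii)] If $M=8N-11$, then $\Phi^\flat$ is complete for Lebesgue-almost every $W$.
\item[(iii)] If $M=6N-11$, then for almost every $W$ the map $\Phi^\flat$ is complete on the configurations with integer types.
\end{enumerate}
In (ii) and (iii), one choice of $W$ serves all pairs of configurations at once.
\end{theorem}

\begin{proof}
\emph{Invariance and size.} Each $y_{ijlm}$ is $\SE(3)$-invariant, and its entries have degree at most $3$. Relabeling permutes the summands of \eqref{eq:q}. Expanding the product gives terms that involve only the atoms $i,j,l,m_1,\dots,m_\kappa$. There are $\kappa N^4$ powers to compute, and each takes $O(\log N)$ operations by repeated squaring.

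In Steps 1 and 2, suppose that two configurations have the same value of $q_w$ for every $w$.

\emph{Step 1 (interpolation).} Powers of linear forms span the homogeneous polynomials of the same degree, and the first entry of $y_{ijlm}$ is $1$. By multilinearity, the two configurations have the same value of
\[
\sum_{i,j,l}\prod_{t=1}^\kappa\sum_m\varphi_t(y_{ijlm})
\]
for all polynomials $\varphi_1,\dots,\varphi_\kappa$ of degree at most $7N^2$.

Let $\mathcal Y$ be the set of vectors $y_{ijlm}$ that occur in either configuration. On $\mathcal Y$, each squared distance takes at most $N(N-1)+1$ values, each type takes at most $2N$ values, and the distances determine the volume up to sign. By Lagrange interpolation in each coordinate, the indicator of any point of $\mathcal Y$ agrees on $\mathcal Y$ with a polynomial of degree at most
\[
6N(N-1)+4(2N-1)+1\le7N^2 .
\]
Taking the $\varphi_t$ to be these indicators, we find that the two configurations have the same multiset of lists $(y_{ijlm_1},\dots,y_{ijlm_\kappa})$.

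\emph{Step 2 (recovering the deck).} Let $e\le2$ be the largest dimension of the affine hull of three atoms, and call $(i,j,l)$ a \emph{frame} if it attains $e$. The side lengths recorded in the lists determine $e$, which lists come from frames, and the number of frames.

A list that comes from a frame determines the $\SE(3)$-orbit of $(x_{m_1},\dots,x_{m_\kappa})$. Indeed, triangles with equal side lengths differ by a proper motion. If $e=2$, a point is determined by its distances to the three vertices and the signed volume. If $e<2$, all atoms lie in the affine hull of the frame, where the distances suffice. Counting these lists and dividing by the number of frames gives the $\kappa$-deck. By Theorem~\ref{thm:deck}, the configurations are equivalent.

\emph{Step 3 (choosing the parameters).} For inequivalent configurations $x,x'$, we have shown that $w\mapsto q_w(x)-q_w(x')$ is a nonzero polynomial. It has degree at most $7N^2$ in each variable, so it does not vanish on the whole grid. This proves (i).

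For (ii) we use the dimension count of \citet{dg}. Every orbit meets the linear space $\mathcal S$ on which $r_1=0$, $r_2\in\R\times\{0\}^2$ and $r_3\in\R^2\times\{0\}$. This space has dimension $4N-6$. Consider the semialgebraic set of triples $(x,x',W)$ such that $x,x'\in\mathcal S$ are inequivalent and $\Phi^\flat(x)=\Phi^\flat(x')$. Its fiber over $(x,x')$ is a product of $M$ proper algebraic subsets of $\R^{12\kappa}$. So its dimension is at most $2\dim\mathcal S+12\kappa M-M$. For $M=2\dim\mathcal S+1=8N-11$, its projection to the parameter space has positive codimension and is a null set.

For (iii), fix the two type vectors. Each configuration then ranges over a space of dimension $3N-6$, and the same count gives a null set when $M=6N-11$. There are only countably many pairs of integer type vectors.
\end{proof}

\begin{corollary}[Enantiomer separation without exceptions]\label{cor:chiral}
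Suppose $\Phi^\flat$ is complete. Its parity-odd part $\frac12\big(\Phi^\flat(r,Z)-\Phi^\flat(-r,Z)\big)$ has body order at most $\kappa+3$, and it vanishes exactly on the achiral configurations.
\end{corollary}

\begin{proof}
The configuration $(-r,Z)$ is a mirror image of $(r,Z)$. By completeness, the two values agree exactly when these configurations are equivalent.
\end{proof}

\begin{remark}[Lower bounds]\label{rem:optimal}
For fixed types, the orbit space contains a manifold of dimension $3N-6$. By invariance of domain, no continuous complete descriptor is shorter than this; compare the dimension obstruction of \citet{khorana}. Every complete family of invariant polynomials has a member of degree at least $N^2/4-1$ \citep{hordan26}. The examples of \citet{dc} show that $\kappa$ in Corollary~\ref{cor:ace} cannot be replaced by a number below $8$.
\end{remark}

\section{Discussion}

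Bounded body order is compatible with uniqueness on all finite configurations. In particular, the sequence of basis-independent counterexamples begun by \citet{pozd20} and continued by \citet{dc} must end. The number of features and their resolution have to grow with $N$, but the size of the clusters does not.

The result has clear limits. Theorem~\ref{thm:deck} is trivial for $N\le\kappa$, so its content is the uniformity in $N$. We have not optimized $\kappa$, and the least sufficient correlation order lies somewhere between $8$ and $10^{17}$. The constants in the degree and running time of $\Phi^\flat$ are proportional to $\kappa$. We therefore do not propose it as a practical featurizer, we report no experiments, and we prove no stability estimate for its inverse. Corollary~\ref{cor:ace} concerns one environment and does not remove the loss of information caused by a cutoff. Finally, the proof uses the action of $\SO(3)$ on the projective line, and we have not extended it to $\R^d$ for $d\ge4$.

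\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:circle}}

\begin{proof}
\emph{Step 1 (one function on the circle).} The $1$-deck shows that $f=f'$ on the axis. Off the axis $H$ acts freely. Choose representatives $y_1,\dots,y_c$ of the free orbits that meet either support; if there are none, we are done. Take an integer $B$ greater than all values of $f$ and $f'$, put $\varphi(h)=\sum_iB^if(hy_i)$, and define $\varphi'$ likewise. By uniqueness of base-$B$ expansions, it suffices to show that $\varphi'$ is a translate of $\varphi$.

Write $H$ additively. For $k\le6$, each autocorrelation $\sum_h\varphi(h+h_1)\cdots\varphi(h+h_k)$ expands as a linear combination of values of the $k$-deck. So $\varphi$ and $\varphi'$ have the same autocorrelations up to order $6$.

\emph{Step 2 (a finite cyclic quotient).} Let $U$ be the union of the supports of $\varphi$ and $\varphi'$. It generates a group isomorphic to $\Z^s\times\Z/q$. There is a homomorphism $\pi$ from this group to a cyclic group $\Z/n$ that kills no nonzero element of $U+U-U-U$. To obtain it, apply to $\Z^s$ an integer linear form that is nonzero on the finitely many nonzero vectors involved, and reduce modulo a large prime not dividing $q$.

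Put $\zeta=e^{2\pi\mathrm i/n}$ and $\hat\varphi(j)=\sum_h\varphi(h)\zeta^{j\pi(h)}$ for $j\in\Z/n$. If $j_1+\dots+j_k=0$, the product $\hat\varphi(j_1)\cdots\hat\varphi(j_k)$ is determined by the autocorrelations of order $k$. The case $k=2$ shows that $\hat\varphi$ and $\hat\varphi'$ have the same support $S=-S$. On $S$, the ratio $\rho=\hat\varphi'/\hat\varphi$ satisfies
\begin{equation}\label{eq:phase}
\rho(j_1)\cdots\rho(j_k)=1\qquad\text{whenever }j_1+\dots+j_k=0\text{ and }k\le6 .
\end{equation}
In particular $\rho(-j)=\rho(j)^{-1}$.

\emph{Step 3 (the ratio is a character).} Since $\varphi$ takes integer values, Galois conjugation shows that $S$ is stable under multiplication by units. So $S$ is the set of all generators of the members of some family of subgroups of $\Z/n$.

Let $C$ be a member of this family. By the Chinese remainder theorem, every element of $2C$ is a sum of two generators of $C$. Every other element of $C$ is then a sum of three. Define $\chi_C(j)$ as the product of $\rho$ over an expression of $j$ as a sum of at most three generators. This is well defined by \eqref{eq:phase}. For a generator $u$, one of $j$ and $j+u$ lies in $2C$, so a relation with at most six terms gives $\chi_C(j+u)=\chi_C(j)\rho(u)$. Thus $\chi_C$ is a character of $C$ that agrees with $\rho$ on the generators. Write $\chi_C(j)=\zeta^{jt_C}$.

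By \eqref{eq:phase} again, $\chi_C$ and $\chi_{C'}$ agree on $C\cap C'$. This means that $t_C\equiv t_{C'}$ modulo $\gcd(|C|,|C'|)$. So there is an integer $t$ with $t\equiv t_C$ modulo $|C|$ for every $C$, and $\hat\varphi'(j)=\zeta^{jt}\hat\varphi(j)$ for all $j$.

\emph{Step 4 (lifting).} The map $\pi$ is injective on $U$. By Fourier inversion there is a bijection $h\mapsto h'$ between the supports with $\varphi'(h')=\varphi(h)$ and $\pi(h'-h)=t$. By the choice of $\pi$, all the differences $h'-h$ are equal.
\end{proof}

\subsection{An invariant height}

Let $\K$ be a number field containing $\sqrt{-1}$, so that its infinite places are complex. For a place $v$, let $|\cdot|_v$ extend the usual or the $p$-adic absolute value of $\Q$, and put $n_v=[\K_v:\Q_v]/[\K:\Q]$. Then $\sum_{v\mid\infty}n_v=1$, and the \emph{product formula} states that $\sum_vn_v\log|x|_v=0$ for $x\in\K^\times$. Put $\tau_v=2$ at infinite places and $\tau_v=1$ at finite places, so that $|x+y|_v\le\tau_v\max(|x|_v,|y|_v)$.

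On $\K_v^2$ use the Euclidean norm at infinite places and the maximum norm at finite places. Matrices carry the operator norm, and a $2\times2$ matrix has the same norm as its adjugate. We use the same letter for a point of $\PP$ and a vector representing it. Diameters in $\PP(\K_v)$ refer to the chordal distance
\[
\delta_v(z,z')=\frac{|z\wedge z'|_v}{\norm{z}_v\norm{z'}_v}\le1 .
\]
The height of $z\in\PP(\K)$ is $h(z)=\sum_vn_v\log\norm z_v$.

\paragraph{Discs.} We recall the standard measure on half-spaces \citep{robertson,cmv}. At an infinite place let $\mathbb H_v$ be hyperbolic $3$-space. At a finite place with uniformizer $\varpi$, let $\mathbb H_v$ be the vertex set of the Bruhat--Tits tree \citep{serre}, with edges of length $\log|\varpi|_v^{-1}$. In both cases $\SL_2(\K_v)$ acts by isometries, and the boundary is $\PP(\K_v)$. If $o$ is the point fixed by the norm-preserving subgroup, the distance and Busemann function are given by
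\begin{equation}\label{eq:busemann}
d(o,go)=2\log\norm g_v,\qquad\lim_{p\to gz}\big(d(o,p)-d(go,p)\big)=2\log\frac{\norm{gz}_v}{\norm z_v}.
\end{equation}

A half-space is one side of a geodesic plane or of an edge. A \emph{disc} is the boundary at infinity of a half-space, and we identify the two. A disc is \emph{small} if its half-space does not contain $o$. We define a measure $\mu_v$ on discs as follows.
\begin{itemize}
\item At a finite place each disc has mass $\frac12\log|\varpi|_v^{-1}$. The small discs are the chordal balls of diameter $|\varpi|_v^j$ with $j\ge1$.
\item At an infinite place a half-space is given by a direction $\sigma\in S^2$ and a signed distance $t$ from $o$. Put $d\mu_v=2\cosh^2t\,dt\,d\sigma$, where $d\sigma$ is the uniform probability measure. This is the invariant volume on unit spacelike vectors in the hyperboloid model. For $t>0$ the disc is small, and it is a spherical cap of normalized area $(1-\tanh t)/2$ and diameter $1/\cosh t$.
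\end{itemize}
We ignore the null sets of planes that pass through a given point or a given boundary point. The measure $\mu_v$ is invariant under $\SL_2(\K_v)$ and under complementation, and exactly one disc of each complementary pair is small. It satisfies Crofton's formula
\begin{equation}\label{eq:crofton}
\mu_v\{D:p'\in D,\ p\notin D\}=\tfrac12d(p,p')\qquad(p,p'\in\mathbb H_v).
\end{equation}
In the tree this is a count of edges. In hyperbolic space, for $p=o$ and $d(p,p')=s$, it is the identity $\int_0^s\cosh^2t\,(1-\tanh t/\tanh s)\,dt=s/2$.

\begin{lemma}[Disc formulas]\label{lem:disc}
Let $z\in\PP(\K_v)$ and $g\in\SL_2(\K_v)$. Let $\mathcal W_g$ be the set of small discs $D$ such that $g^{-1}D$ is not small.
\begin{enumerate}
\item[(i)] We have $\mu_v(\mathcal W_g)=\log\norm g_v$ and $\int_{\mathcal W_g}(2\cdot\mathbf 1_{gz\in D}-1)\,d\mu_v=\log(\norm{gz}_v/\norm z_v)$.
\item[(ii)] For $0<\varepsilon\le1$, the small discs that contain $z$ and have diameter at least $\varepsilon$ have total measure at most $\frac12\log(1/\varepsilon)+\log\tau_v$.
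\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $\mathcal W_g$ consists of the half-spaces that contain $go$ but not $o$, so its measure is given by \eqref{eq:crofton} and \eqref{eq:busemann}. Subtracting two instances of \eqref{eq:crofton} and using complementation gives
\[
\tfrac12\big(d(o,p)-d(go,p)\big)=\int_{\mathcal W_g}(2\cdot\mathbf 1_{p\in D}-1)\,d\mu_v .
\]
Let $p\to gz$, and use dominated convergence and \eqref{eq:busemann}.

(ii) At a finite place, $z$ lies in one ball of each diameter $|\varpi|_v^j$, and the bound follows. At an infinite place, the discs in question have $0<t\le t_0=\log(2/\varepsilon)$. Their measure is at most
\[
\int_0^{t_0}\cosh^2t\,(1-\tanh t)\,dt=\int_0^{t_0}\frac{1+e^{-2t}}2\,dt\le\frac{t_0}2+\frac14\le\frac12\log\frac1\varepsilon+\log2.\qedhere
\]
\end{proof}

Let $\mathcal D$ be the disjoint union, over all places, of the sets of small discs. Give it the measure $\mu=\sum_vn_v\mu_v$. Define
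\[
\theta(p)=\begin{cases}0,&0\le p\le1/4,\\ 2(p-1/4)^2,&1/4\le p\le3/4,\\ 2p-1,&3/4\le p\le1.\end{cases}
\]
This function is convex, its derivative is $4$-Lipschitz, and $\theta(p)-\theta(1-p)=2p-1$.

\begin{definition}[Height of a measure]
A finitely supported probability measure $\nu$ on $\PP(\K)$ is \emph{admissible} if no point has mass greater than $1/4$. For such a measure put
\[
\Lambda(\nu)=\int h\,d\nu-\int_{\mathcal D}\theta\big(\nu(D)\big)\,d\mu(D).
\]
A tuple $T$ is admissible if its empirical measure $\nu$ is admissible, and then $\Lambda(T)=\Lambda(\nu)$.
\end{definition}

The definition is modeled on the heights of geometric invariant theory \citep{zhang}. The strict convexity of $\theta$ near $1/2$ is what will make mixing raise the height.

\begin{lemma}[Invariance]\label{lem:inv}
For admissible $\nu$ the number $\Lambda(\nu)$ is finite, and $\Lambda(g\nu)=\Lambda(\nu)$ for all $g\in\SL_2(\K)$.
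\end{lemma}

\begin{proof}
A disc with $\nu(D)>1/4$ contains two distinct points $z,z'$ of the support, so its diameter is at least $\delta_v(z,z')$. This number is positive, and it equals $1$ for all but finitely many $v$. By Lemma~\ref{lem:disc}(ii), the small discs with $\nu(D)>1/4$ have finite total measure. So $\Lambda(\nu)$ is finite.

Fix $v$. Send a small disc $D$ to $g^{-1}D$ if $D\notin\mathcal W_g$, and to the complement of $g^{-1}D$ if $D\in\mathcal W_g$. This is a measure-preserving bijection of the small discs. With $p(D)=(g\nu)(D)$, it gives
\[
\int_{\text{small}}\big[\theta((g\nu)(D))-\theta(\nu(D))\big]\,d\mu_v=\int_{\mathcal W_g}\big[\theta(p)-\theta(1-p)\big]\,d\mu_v=\int\log\frac{\norm{gz}_v}{\norm z_v}\,d\nu(z),
\]
by Lemma~\ref{lem:disc}(i). Summing with the weights $n_v$ shows that the two integrals in $\Lambda$ change by the same amount.
\end{proof}

\subsection{Tuples of maximal height}

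\begin{definition}[Spread tuple]
Over a field $\mathbb F$ of characteristic zero, a tuple $(g_1,\dots,g_8)$ in $\SL_2(\mathbb F)$ with $g_1=I$ is \emph{spread} if the following conditions hold.
\begin{enumerate}
\item[(S1)] For all $a<b<c$ the matrix $C_{abc}=PQ-QP$ is invertible, where $P=g_a^{-1}g_b$ and $Q=g_a^{-1}g_c$.
\item[(S2)] After a simultaneous conjugation in $\SL_2(\mathbb F)$,
\[
g_2=\begin{pmatrix}\lambda&0\\0&\lambda^{-1}\end{pmatrix},\qquad g_3=\begin{pmatrix}x&y\\-y&x'\end{pmatrix},
\]
where $xx'y\ne0$ and $\lambda^{2j}\ne1$ for $1\le j\le20$.
\end{enumerate}
\end{definition}

\begin{proposition}[A maximal tuple has no spread family of copies]\label{prop:max}
Let $L=10^{16}$ and let $Y\subset\PP(\K)$ be finite. Suppose that $T$ maximizes $\Lambda$ among the admissible tuples in $Y^{8L}$. Then no spread tuple in $\SL_2(\K)$ satisfies $g_aT\in Y^{8L}$ for all $a$.
\end{proposition}

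Steps 4 and 5 below are explicit special cases of two results of \citet{breuillard}: the comparison of heights after conjugation, and the height gap theorem \citep[see also][]{chl}. We prove them directly in order to obtain a numerical constant.

\begin{proof}
Suppose that such a tuple exists. By Lemma~\ref{lem:inv} we may move $Y$ and $T$ by the conjugating matrix, and so assume that $A=g_2$ and $B=g_3$ have the form in (S2). Put $R_v=\max_a\norm{g_a}_v$ and $\mathcal R=\sum_vn_v\log R_v$. We omit the subscript $v$ from norms when the place is fixed.

\emph{Step 1 (three images of a point are never close).} Fix $v$, indices $a<b<c$, and a unit vector $z$. Let $\delta$ be the diameter of $\{g_az,g_bz,g_cz\}$, and let $P,Q,C=C_{abc}$ be as in (S1). We can write $Pz=\alpha z+e$ with
\[
|\alpha|\le\norm P\le R_v^2,\qquad\norm e=|z\wedge Pz|=|g_az\wedge g_bz|\le R_v^2\delta .
\]
At an infinite place this is orthogonal projection. At a finite place, choose $\alpha$ to cancel a coordinate in which $z$ has absolute value $1$. In the same way write $Qz=\alpha'z+e'$. Then
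\[
Cz=(P-\alpha)e'-(Q-\alpha')e,
\]
so $\norm{Cz}\le\tau_v^2R_v^4\delta$. Also $|\det C|\le\norm C\norm{Cz}$ and $\norm C\le\tau_vR_v^4$. Hence
\[
\frac{|\det C_{abc}|_v}{\tau_v^3R_v^8}\le\delta\le1 .
\]

Let $\varepsilon_v\in(0,1]$ be the product of the left side over the $56$ triples. Let $\mathcal B\subset\mathcal D$ consist of the small discs, at each place $v$, of diameter at least $\varepsilon_v$. We have shown that
\begin{equation}\label{eq:two}
\text{if }D\in\mathcal D\setminus\mathcal B,\text{ then for every $z$ at most two indices $a$ satisfy }g_az\in D.
\end{equation}
By Lemma~\ref{lem:disc}(ii) and the product formula, for each $z\in\PP(\K)$ the discs of $\mathcal B$ that contain $z$ have measure at most
\begin{equation}\label{eq:E}
\mathcal E:=\log2+28\,(3\log2+8\mathcal R)=85\log2+224\,\mathcal R .
\end{equation}

\emph{Step 2 (mixing gains little height).} Let $\nu$ be the empirical measure of $T$, and put $\bar\nu=\frac18\sum_ag_a\nu$. Write $p_a(D)=(g_a\nu)(D)$ and $\bar p(D)=\bar\nu(D)$. By \eqref{eq:E}, $\int_{\mathcal B}\bar p\,d\mu\le\mathcal E$. By Lemma~\ref{lem:inv},
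\[
\Lambda(\bar\nu)-\Lambda(T)=\int_{\mathcal D}J\,d\mu,\qquad\text{where }J=\frac18\sum_a\theta(p_a)-\theta(\bar p)\ge0 .
\]

Draw $z_1,\dots,z_L$ independently from $\nu$, and form the tuple $T'=(g_az_i)_{a\le8,\,i\le L}\in Y^{8L}$. By Step 1 no three of $g_1z_i,\dots,g_8z_i$ coincide, so $T'$ is admissible. Let $p'(D)$ be the fraction of its entries that lie in $D$. This is an average of $L$ independent variables with values in $[0,1]$ and mean $\bar p(D)$, so its variance is at most $\bar p(D)/L$. Since $\theta'$ is $4$-Lipschitz,
\[
\mathbb E\,\theta(p')-\theta(\bar p)\le2\bar p/L .
\]
Outside $\mathcal B$ we have $p',\bar p\le1/4$ by \eqref{eq:two}, and the left side is zero. The average of $h$ over $T'$ has expectation $\int h\,d\bar\nu$. Therefore $\mathbb E\,\Lambda(T')\ge\Lambda(\bar\nu)-2\mathcal E/L$. Since $\Lambda(T')\le\Lambda(T)$ for every outcome,
\begin{equation}\label{eq:J}
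\int_{\mathcal D}J\,d\mu\le2\mathcal E/L .
\end{equation}

\emph{Step 3 (a small gain forces small eigenvalues).} Let $\chi$ be $0$ on $[0,3/8]$, $1$ on $[5/8,1]$, and linear in between. Put
\[
\omega=\max_a|\chi(p_a)-\chi(p_1)|,\qquad\Delta_v=\int_{\text{small}}\omega\,d\mu_v,\qquad\Delta=\sum_vn_v\Delta_v .
\]
A convex function with $4$-Lipschitz derivative satisfies
\[
\theta(p)-\theta(q)-\theta'(q)(p-q)\ge\tfrac18\big(\theta'(p)-\theta'(q)\big)^2 .
\]
Averaging over $p=p_a$ with $q=\bar p$ gives, for each $b$,
\[
J\ge\frac1{64}\sum_a\big(\theta'(p_a)-\theta'(\bar p)\big)^2\ge\frac1{128}\big(\theta'(p_b)-\theta'(p_1)\big)^2 .
\]
Since $0\le\chi'\le\theta''$ almost everywhere, it follows that $\omega^2\le128J$.

We next bound the measure of the set where $\omega\ne0$. On this set some $p_a$ exceeds $3/8$. The discs with $\bar p>1/4$ lie in $\mathcal B$, so they have measure at most $4\mathcal E$. On the rest of the set, $J\ge\theta(3/8)/8=1/256$, so by \eqref{eq:J} the rest has measure at most $512\,\mathcal E/L\le\mathcal E$. The Cauchy--Schwarz inequality gives $\Delta^2\le5\mathcal E\cdot256\,\mathcal E/L$, and hence
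\begin{equation}\label{eq:Delta}
\Delta\le3.6\cdot10^{-7}\,\mathcal E .
\end{equation}

Now fix $v$. For functions on the set of all discs at $v$, put $\dist(u,u')=\frac12\int|u-u'|\,d\mu_v$. The action $(gu)(D)=u(g^{-1}D)$ preserves this distance. Let $u(D)=\chi(\nu(D))$, and let $u_0$ be the indicator of the discs that are not small. Complementing $D$ replaces the value $s$ of either function, or of any translate, by $1-s$. So distances among these functions equal the integrals over small discs of the absolute differences. Thus $\dist(g_au,u)\le\Delta_v$, and $\dist(gu_0,u_0)=\log\norm g$ by Lemma~\ref{lem:disc}(i). The first paragraph of the proof of Lemma~\ref{lem:inv} shows that $\dist(u,u_0)<\infty$.

If $g$ is a word of length $\ell$ in the $g_a^{\pm1}$, the triangle inequality gives $\log\norm{g^k}\le2\dist(u,u_0)+k\ell\Delta_v$. Divide by $k$ and let $k\to\infty$. We find that
\begin{equation}\label{eq:eig}
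\text{every eigenvalue $\eta$ of a word of length $\ell$ satisfies }\big|\log|\eta|_v\big|\le\ell\Delta_v .
\end{equation}
In particular the trace of such a word has absolute value at most $\tau_ve^{\ell\Delta_v}$.

\emph{Step 4 (an upper bound on $\Delta$).} Put $\xi=\lambda-\lambda^{-1}\ne0$ and $M_v=\tau_ve^{\Delta_v}$, and let
\[
\Pi_1=A-\lambda^{-1}I=\diag(\xi,0),\qquad\Pi_2=\lambda I-A=\diag(0,\xi).
\]
Let $g$ be any of the eight matrices, with entries $g_{ij}$. Then
\[
\xi g_{ii}=\tr(\Pi_ig),\qquad\xi^2y\,g_{12}=-\tr(\Pi_1g\Pi_2B),\qquad\xi^2y\,g_{21}=\tr(\Pi_2g\Pi_1B).
\]
Expand $\Pi_1$ and $\Pi_2$ and apply \eqref{eq:eig}, which also bounds $\lambda^{\pm1}$. The first quantity has absolute value at most $M_v^2$, and the other two at most $M_v^4$. Taking $g=B$ gives $|\xi y|\le M_v^2$. So every entry of $\xi^2y\,g$ has absolute value at most $M_v^4$, and $|\xi^2y|_vR_v\le M_v^5$.

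By the product formula, $\mathcal R\le5(\Delta+\log2)$. Then \eqref{eq:E} gives $\mathcal E\le1205\log2+1120\Delta\le1120(1+\Delta)$. With \eqref{eq:Delta} this yields
\begin{equation}\label{eq:upper}
\Delta<4.1\cdot10^{-4}.
\end{equation}

\emph{Step 5 (a lower bound on $\Delta$).} For $0<|j|\le20$ put $\beta_j=(\lambda^j-\lambda^{-j})^2$. Multiplying out the matrices gives
\[
\gamma_j:=2-\tr(A^jBA^{-j}B^{-1})=-y^2\beta_j,\qquad\gamma_j':=2-\tr(A^jBA^jB^{-1})=-xx'\beta_j .
\]
Both numbers are nonzero by (S2), and $\gamma_j+\gamma_j'=-\beta_j$ because $\det B=1$. Let $\Gamma$ be the product of $\gamma_{i-i'}\gamma_{i-i'}'$ over the $420$ ordered pairs of distinct $i,i'\in\{1,\dots,21\}$.

Fix $v$ and put $s=21\Delta_v$. The two words above have length at most $42$. At a finite place, \eqref{eq:eig} gives $|\gamma_j|,|\gamma_j'|\le e^{2s}$, so $|\Gamma|^{1/1680}\le e^s\le e^{5s}$.

Now let $v$ be infinite. Each of $\gamma_j,\gamma_j'$ has the form $\gamma=2-\eta-\eta^{-1}$, with $\eta=e^{t+\mathrm i\psi}$ and $|t|\le2s$. For such a number,
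\[
|\gamma|-\operatorname{Re}\gamma=2(\cosh t-1)(1+\cos\psi)\le8\sinh^2s .
\]
Therefore $2|\gamma_j\gamma_j'|^{1/2}\le|\gamma_j|+|\gamma_j'|\le|\beta_j|+16\sinh^2s$. Write $\lambda=e^{t'+\mathrm i\phi}$, where $|t'|\le\Delta_v$. Then
\[
|\beta_j|^{1/2}=2\big(\sinh^2jt'+\sin^2j\phi\big)^{1/2}\le2\sinh s+2|\sin j\phi| .
\]
Together these bounds give
\[
|\gamma_j\gamma_j'|^{1/4}\le\sqrt2\,|\sin j\phi|+3\sqrt2\,\sinh s .
\]
We have the Fourier series $|\sin\phi|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\phi}{4k^2-1}$. The sum of $\cos(2k(i-i')\phi)$ over all $441$ pairs $(i,i')$ is a squared modulus, so it is nonnegative. Hence $\sum_{i\ne i'}|\sin((i-i')\phi)|\le441\cdot\frac2\pi$. By the inequality of arithmetic and geometric means,
\[
|\Gamma|^{1/1680}\le\frac{441}{420}\cdot\frac{2\sqrt2}\pi+3\sqrt2\,\sinh s\le0.95\,(1+5\sinh s)\le0.95\,e^{5s}.
\]

The product formula for $\Gamma\ne0$ now gives $0\le\log0.95+105\Delta$. So $\Delta>4.8\cdot10^{-4}$, which contradicts \eqref{eq:upper}.
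\end{proof}

\subsection{Proof of Theorem~\ref{thm:anchor}}

\begin{proof}
Identify $S^2$ with $\PP(\C)$, so that $\SU(2)$ acts through $\SO(3)$. Put $X=X_1\cup X_2$, and fix a vector representing each point of $X$. Let $\Sigma$ be the set of elements of $\SU(2)$ that send at least four points of $X$ into $X$. A rotation is determined by the images of two distinct points that are not antipodal, so $\Sigma$ is finite.

\emph{Step 1 (passing to a number field).} For each tuple in $\Sigma^8$ that is spread over $\C$, fix a conjugating matrix as in (S2). Let $\mathcal A\subset\C$ be the $\Q$-algebra generated by $\sqrt{-1}$ and the following finitely many numbers:
\begin{itemize}
\item the coordinates of the points of $X$, and the inverses of $z\wedge z'$ for distinct $z,z'\in X$;
\item the entries of the matrices in $\Sigma$ and of the conjugating matrices;
\item for each spread tuple in $\Sigma^8$, the inverses of all $\det C_{abc}$, of $xx'y$, and of $\lambda^{2j}-1$ for $1\le j\le20$.
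\end{itemize}
By the Nullstellensatz, the quotient of $\mathcal A$ by a maximal ideal is a number field $\K$, and it contains $\sqrt{-1}$. The quotient map $\varsigma$ induces an injection $X\to\PP(\K)$ and a map $\Sigma\to\SL_2(\K)$. It preserves every relation $gz=z'$ with $g\in\Sigma$ and $z,z'\in X$, since that relation is the equation $gz\wedge z'=0$. It also takes spread tuples to spread tuples.

\emph{Step 2 (the anchor).} Admissible tuples exist in $X_1^{8L}\cup X_2^{8L}$, because one of the two sets has four points. Choose one, $T$, that maximizes $\Lambda(\varsigma T)$. It has between $4$ and $8L$ distinct entries. We claim that its set of entries satisfies the theorem.

Suppose that $F=F_i$ is not covered by $6000$ circles. Then $|F|>6000$. In the bi-invariant metric on $\SO(3)$ given by the rotation angle, an open ball of radius $0.15$ has Haar measure $(0.15-\sin0.15)/\pi>1/6000$. So there are distinct $h_1,h_2\in F$ at distance less than $0.3$. Replace $T$ by $h_1T\in X_i^{8L}$, and $F$ by $Fh_1^{-1}$. The lifts of $h_1$ belong to $\Sigma$, so the new tuple is again a maximizer by Lemma~\ref{lem:inv}. Now $F$ contains $g_1=I$ and a rotation $g_2$ through an angle $\psi\in(0,0.3)$.

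\emph{Step 3 (a spread tuple).} The rotations that reverse the axis of $g_2$ form one circle. Choose $g_3,\dots,g_8\in F$ in turn, avoiding this circle and every circle through two rotations already chosen. At most $22$ circles are excluded at each stage, so this is possible. No three of $g_1,\dots,g_8$ lie on a circle. Lift them to $\SU(2)$, keeping $g_1=I$. The lifts belong to $\Sigma$.

For (S1), view $P$ and $Q$ as unit quaternions. Their imaginary parts are linearly independent, since otherwise $g_a,g_b,g_c$ would lie on a circle. So $PQ-QP$ is a nonzero quaternion, and it is invertible.

For (S2), conjugate in $\SU(2)$ to make $g_2$ diagonal. Then $\lambda^2=e^{\pm\mathrm i\psi}$, and $\lambda^{2j}\ne1$ for $1\le j\le20$ because $20\psi<2\pi$. Write
\[
g_3=\begin{pmatrix}x&y\\-\bar y&\bar x\end{pmatrix}.
\]
Here $y\ne0$ because $g_1,g_2,g_3$ do not lie on a circle, and $x\ne0$ because $g_3$ does not reverse the axis of $g_2$. A further diagonal conjugation makes $y$ real.

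Thus $(\varsigma g_1,\dots,\varsigma g_8)$ is spread, and each of its members carries $\varsigma T$ into $Y^{8L}$, where $Y=\varsigma X_i$. The tuple $\varsigma T$ maximizes $\Lambda$ among the admissible tuples in $Y^{8L}$. This contradicts Proposition~\ref{prop:max}.
\end{proof}

\end{document}
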